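# How Many Outcomes Replace Ellipticity? Thresholds for Learning Latent-Group Policy Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

Personalized policy analysis often compresses $D$ characteristics into $G$ linear components before fitting a forest. The usual justification requires elliptically distributed characteristics. I show that additional outcomes can replace this restriction. Suppose that $M$ outcomes depend on $G$ bounded linear components through an unknown continuous link. The errors are additive, independent of the characteristics, and have all moments. For a generic link, and uniformly over covariate distributions, a polynomial-time tree is consistent with $N\gg D\log D$ observations if $M\ge G+2$, and with $N\gg D^{3/2}\log D$ observations if $M=G+1$. Lower bounds for low-degree polynomial tests match the exponent $3/2$. When $M\le G$, they exceed any given power of $D$ at a sufficiently small fixed error. If the link is an embedding of known smoothness $\alpha>1$, a sequence of linear regressions attains the minimax rate $N^{-2\alpha/(2\alpha+G)}+D/N$, again uniformly over covariate distributions. Embeddings are generic among twice continuously differentiable links when $M\ge2G+1$. Constants depend on the link and the error law. The upper bounds carry over to policy effects under unconfoundedness and overlap.

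## 1 Introduction

Policy evaluations usually record many characteristics and several outcomes. Nareklishvili (2023) proposes to summarize the characteristics by partial least squares components, interpreted as continuous population groups, and then to grow one forest for all outcomes. That article raises two questions. First, how much is gained by treating the outcomes jointly? Second, what can be done when the characteristics are not elliptically distributed? The article leaves the second question open.

The second question is hard to avoid. Even if the population is elliptical, the subjects who select into a policy generally are not. Neither are the subjects in a node of a tree.

This article shows that the two questions have a common answer. Joint estimation removes the need for distributional restrictions, and the computational cost is governed by the difference between the number of outcomes $M$ and the number of components $G$. Table 1 summarizes the result.

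**Table 1.** Sample sizes for a generic continuous link, with $G$ and $M$ fixed, under Assumptions 5.1 and 5.2. The covariate distribution is the worst case.

| Outcomes | Polynomial-time consistency | Low-degree lower bound |
|---|---|---|
| $M\le G$ | | $D^{c}$ for every $c$, at an accuracy depending on $c$ |
| $M=G+1$ | $N\gg D^{3/2}\log D$ | $D^{3/2}$, up to logarithms |
| $G+2\le M\le 2G$ | $N\gg D\log D$ | |
| $M\ge 2G+1$ | $N\gg D$ | |

The explanation is geometric. With few outcomes, two subpopulations can have different expected outcomes while their characteristics agree in arbitrarily many moments. For a generic link with $G+1$ outcomes, they must differ in a moment of order at most three. With $G+2$ outcomes, they must differ in mean or covariance. This property holds for every distribution, so it holds in every node of a tree.

The second result concerns accuracy. If the link is a smooth embedding, $O(\log^2N)$ linear regressions attain the minimax rate without logarithmic loss. Apart from boundedness of the $G$ true components, the characteristics need no density, moments, or eigenvalue bounds.

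Together, the results quantify the value of joint estimation. There are open sets of smooth links for which $N\gg D$ observations suffice jointly, while each outcome taken alone faces a low-degree lower bound of any prescribed power of $D$.

Three limitations apply. The computational lower bounds concern low-degree polynomial tests, not all algorithms. For general links I prove consistency without a rate. Finally, the constants are not uniform over links and may be large.

## 2 Related Literature

Brillinger (1982) and Li and Duan (1989) show that linear methods recover an index under Gaussian covariates or a linearity condition. Li (1991) introduces inverse regression, and Yin and Cook (2002) use powers of the response, as I do. Cook and Forzani (2021) and Nareklishvili et al. (2022) treat partial least squares under similar conditions. Smoothing methods such as that of Xia et al. (2002) avoid linearity, but are analyzed in fixed dimension under density assumptions.

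For Gaussian covariates, Damian et al. (2024) characterize the sample size needed by efficient single-index methods through the *generative exponent*. The separation degree below is a worst-case analogue of this exponent. Diakonikolas et al. (2025) learn Gaussian multi-index models by repeatedly computing moments within cells. Recent extensions cover spherical distributions (Latourelle-Vigeant and Misiakiewicz, 2026) and log-concave distributions (Diakonikolas et al., 2026). Distribution-free algorithms exist for one index and a monotone link (Kalai and Sastry, 2009; Kakade et al., 2011). Bruna and Hsu (2025) survey the area.

The closest work on several outcomes is by Tian et al. (2025) and Tian (2026). There, multiple responses allow first-order Stein identities to recover the index space. Those identities involve the score of the covariate density. Swaroop et al. (2026) use multiple outcomes to learn representations for treatment effects. To my knowledge, earlier work gives neither the thresholds in Table 1 nor the distribution-free minimax rate in polynomial time.

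The proofs borrow several ideas.

- The dimension count follows Whitney (1936) and Sauer et al. (1991).
- The analysis of a tree as a boosting procedure follows Kearns and Mansour (1999) and Kalai (2004).
- Barak and Moitra (2016) connect refutation algorithms to the Rademacher complexity of sum-of-squares relaxations. The cubic bound below adapts the Cauchy–Schwarz and reweighting arguments for semirandom refutation (Abascal et al., 2021; Hsieh et al., 2023).
- The lower bound uses the hidden-direction construction of Diakonikolas et al. (2017) and the low-degree method (Kunisky et al., 2019).
- The regressions are those of Forster and Warmuth (2002).

## 3 Problem Formulation

Consider one policy arm. Section 5.5 combines two arms. The researcher observes $N$ independent copies of $(X,Y)$, where $Y\in\mathbb R^M$ contains the outcomes and $X\in\mathbb R^D$, $D\ge2$, contains the characteristics. The first coordinate of $X$ equals one. The regression function is

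$$\mu(X)=\mathbb E(Y\mid X)=F(Z),\qquad Z=B^\top X\in K=[0,1]^G. \tag{1}$$

The matrix $B$, the link $F$, the error law, and the distribution of $X$ are unknown. The worst-case risk of an estimator is

$$\mathcal R_{N,D}=\sup\ \mathbb E|\hat\mu(X)-\mu(X)|^2 .$$

Here $X$ is a new subject. The supremum runs over all distributions of $X$ and all $B$ with $B^\top X\in K$ almost surely. The integers $G$ and $M$, the link, and the error law stay fixed as $N$ and $D$ grow.

A property of continuous links is *generic* if it holds on a countable intersection of dense open subsets of $C(K;\mathbb R^M)$. A link is $C^\alpha$ if it is the restriction of a function on $\mathbb R^G$ with Hölder smoothness $\alpha$. It is an *embedding* if it is injective on $K$ and its derivative has rank $G$ throughout $K$.

## 4 Data-Driven Groups

### 4.1 Geometry of Latent Groups

A *fiber* $F^{-1}(y)$ consists of the groups whose expected outcome is $y$.

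**Definition 4.1.** The *separation degree* $d(F)$ is the least $d\ge1$ such that probability measures carried by two distinct fibers always differ in some moment of order at most $d$.

**Proposition 4.1.** *A generic continuous link satisfies*

$$d(F)=1\ \text{ if }M\ge2G+1,\qquad d(F)\le2\ \text{ if }M\ge G+2,\qquad d(F)\le3\ \text{ if }M=G+1.$$

*The same bounds hold for $F_0+\pi$, for every Lipschitz $F_0$ and Lebesgue-almost every polynomial map $\pi$ of degree at most $2G+2$. If $F_0$ has a Lipschitz derivative and $M\ge2G+1$, almost every such $F_0+\pi$ is an embedding.*

*Proof.* See Appendix A.1. □

**Definition 4.2.** Let $d\ge2$. A link is *$d$-hard* if there are values $y_0\ne y_1$, an affine map $A:\mathbb R^r\to\mathbb R^G$ with $r\le G$, and finitely supported laws $\nu_0,\nu_1$ on $\mathbb R^r$ such that:

1. each $\nu_s$ has the moments of $\mathcal N(0,I_r)$ up to order $d-1$;
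2. $A$ maps the support of $\nu_s$ into $F^{-1}(y_s)\cap(0,1)^G$.

**Proposition 4.2.** *The $d$-hard links contain a dense open subset of $C(K;\mathbb R^M)$ when $M\le G$ and $d\ge2$ is arbitrary, and also when $M=G+1$ and $d=3$.*

*Proof.* See Appendix A.2. □

### 4.2 Construction of Components

The first partial least squares component maximizes covariance with the outcome over linear scores. I use the same criterion, but bound the scores instead of the coefficients, and allow scores of degree $d\in\{1,2,3\}$.

Given points $x_1,\dots,x_{2n}$, consider linear functionals $\tilde{\mathbb E}$ on polynomials of degree at most four in $b\in\operatorname{span}(x_1,\dots,x_{2n})$. Require

$$\tilde{\mathbb E}1=1,\qquad \tilde{\mathbb E}q^2\ge0\ \ (\deg q\le2),\qquad \tilde{\mathbb E}\big[(1-(b^\top x_i)^2)q^2\big]\ge0\ \ (\deg q\le1,\ i\le2n). \tag{2}$$

Let $\mathcal H_d$ be the set of resulting vectors $h=(\tilde{\mathbb E}(b^\top x_i)^d)_{i\le2n}$. By (2), $\tilde{\mathbb E}(b^\top x_i)^4\le\tilde{\mathbb E}(b^\top x_i)^2\le1$. Cauchy–Schwarz then gives $\mathcal H_d\subset[-1,1]^{2n}$. Evaluation at any $b$ with $\max_i|b^\top x_i|\le1$ satisfies (2).

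Given scalar responses $R_1,\dots,R_n$ with average $\bar R$, the component program is

$$\max_{h\in\mathcal H_d}\ \frac1n\sum_{i\le n}(R_i-\bar R)h_i. \tag{3}$$

This is a semidefinite program of polynomial size. In coordinates with $\sum_ix_ix_i^\top=I$, its feasible set is polynomially bounded. The uniform law on the ball of radius $1/2$ is strictly feasible with an inverse-polynomial margin. Fix a deterministic polynomial-time solver that returns a feasible point within $1/n$ of the optimum.

To define the *component* $\hat h$ as a function, draw $J$ uniformly from $\{n+1,\dots,2n\}$, once. For any $x$, replace $x_J$ by $x$, solve (3), and set $\hat h(x)=h_J$.

### 4.3 Estimation

Write

$$n_1(D)=D,\qquad n_2(D)=D\log(2D),\qquad n_3(D)=D^{3/2}\log(2D).$$

**Algorithm 1: Multivariate tree with node-wise components**

*Require:* $d\in\{1,2,3\}$.

1. Put $\lambda=N/n_d(D)$ and $T=\max\{0,\lfloor\frac14\log_2\lambda\rfloor\}$. Form $T+1$ batches of size $\lfloor N/(T+1)\rfloor$.
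2. At level $t=1,\dots,T$, process each node with the observations of batch $t$ that fall in it.
   - Draw a fair sign and a multi-index $a\in\{0,1,\dots\}^M$ with independent geometric$(1/2)$ entries. Set $R=\pm Y^a=\pm\prod_mY_m^{a_m}$.
   - Construct $\hat h$, discarding the last observation if their number is odd. With fewer than two observations, set $\hat h=0$.
   - Split the node by whether $\hat h(x)$ exceeds a uniform draw from $[-1,1]$.
3. In each leaf, predict the average of $Y$ in the last batch, or zero if the leaf is empty.

Fitting solves at most $NT$ programs, and a prediction solves $T$. Averaging independently randomized trees into a forest cannot increase the risk.

The second algorithm uses the regression rule of Forster and Warmuth (2002). From data $(w_i,R_i)_{i\le n}$, it predicts at $w$ the value

$$(1-w^\top\Sigma^+w)\;w^\top\Sigma^+\sum_{i\le n}w_iR_i,\qquad \Sigma=ww^\top+\sum_{i\le n}w_iw_i^\top, \tag{4}$$

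where $\Sigma^+$ is the pseudoinverse. Vector responses are treated coordinatewise. Let $S_n$ be a basis for the piecewise polynomials of degree at most $\lceil\alpha\rceil-1$ on a partition of $[-1,2]^G$ into $\lceil n^{1/(2\alpha+G)}\rceil^G$ equal cubes. Fix an enumeration $\varphi_1,\varphi_2,\dots$ of the polynomial maps $\mathbb R^M\to\mathbb R^G$ with rational coefficients.

**Algorithm 2: Iterated regression on the estimated groups**

*Require:* $G$ and $\alpha$. Return zero if $N<12$.

1. Form three samples of size $n=\lfloor N/3\rfloor$. Cut the first into batches of sizes $2,4,\dots,2^T$, with $T$ maximal.
2. For each $j\le\lceil\log N\rceil$:
   - Set $\hat g_0=0$.
   - For $t=1,\dots,T$, regress $\varphi_j(Y)$ on $(X,S_{2^t}(\hat g_{t-1}(X)))$ in batch $t$. Project the prediction onto $[-1,2]^G$ to obtain $\hat g_t$.
   - Regress $Y$ on $S_n(\hat g_T(X))$ in the second sample to obtain $\hat\mu_j$.
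3. Regress $Y$ on $(\hat\mu_j(X))_j$ in the third sample.

## 5 Asymptotic Properties

### 5.1 Assumptions

**Assumption 5.1** (latent groups). *There are a matrix $B$ with $Z=B^\top X\in K$ almost surely and a continuous link $F$ such that the law of $Y$ given $X$ is $Q_{F(Z)}$. Each $Q_y$ has mean $y$.*

**Assumption 5.2** (errors). *On $F(K)$, every moment of $Q_y$ is finite and is a polynomial in $y$. Every polynomial in $y$ is a finite linear combination of these moments.*

Assumption 5.2 holds if $Y=F(Z)+\varepsilon$, where $\varepsilon$ is centered, independent of $X$, and has all moments. Indeed, the map $\varphi\mapsto\mathbb E\varphi(\cdot+\varepsilon)$ preserves the leading terms of a polynomial, so it is invertible. The errors may be arbitrarily correlated across outcomes. Conditionally independent Poisson counts also qualify, through their factorial moments. Binary outcomes generally do not.

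### 5.2 Consistency

The first lemma shows that every heterogeneous node offers a useful split.

**Lemma 5.1.** *Let Assumption 5.2 hold, and let $F$ be continuous with $d(F)\le d$. For each $\eta>0$ there are $\gamma>0$ and a finite set $\mathcal A$ of multi-indices with the following property. For every law of $Z$ on $K$ with $\mathbb E|F(Z)-\mathbb EF(Z)|^2\ge\eta$, and $Y\mid Z\sim Q_{F(Z)}$, some $a\in\mathcal A$ and some affine $l:K\to[-1,1]$ satisfy $|\operatorname{Cov}(Y^a,l(Z)^d)|\ge\gamma$.*

*Proof.* See Appendix A.3. □

The next two lemmas show that the split can be found. Let $d\in\{1,2,3\}$, and suppose that $\kappa=n_d(D)/n\le1$. In both lemmas $C$ is an absolute constant.

**Lemma 5.2.** *For any $x_1,\dots,x_{2n}\in\mathbb R^D$ and independent fair signs $\xi_i$,*

$$\mathbb E\sup_{h\in\mathcal H_d}\frac1n\sum_{i\le n}\xi_ih_i\le C\kappa^{1/4}.$$

*Proof.* See Appendix A.4. □

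**Lemma 5.3.** *Construct $\hat h$ from $2n$ independent copies of $(X,R)$, where $\operatorname{Var}R\le\sigma^2$. If $|b^\top X|\le1$ almost surely, then*

$$\mathbb E\operatorname{Cov}(R,\hat h(X))\ge\operatorname{Cov}(R,(b^\top X)^d)-C\sigma\kappa^{1/8}-1/n.$$

*On the left, the covariance is over a new observation and the expectation is over $\hat h$.*

*Proof.* See Appendix A.5. □

**Theorem 5.1.** *Let Assumptions 5.1 and 5.2 hold, and let $d(F)\le d\le3$. Then Algorithm 1 satisfies $\mathcal R_{N,D}\to0$ whenever $N/n_d(D)\to\infty$.*

*Proof.* See Appendix A.6. □

### 5.3 Thresholds in the Number of Outcomes

Let $F$ be $d$-hard. Draw a fair label $S\in\{0,1\}$ and $Y\sim Q_{y_S}$, and write $X=(1,X')$. Consider two laws for the sample.

- Under $\mathbb P_0$, $X'$ is standard normal and independent of $(S,Y)$.
- Under $\mathbb P_1$, first draw a uniform $(D-1)\times r$ matrix $V$ with orthonormal columns, common to all subjects. Then set $X'=V\zeta+(I-VV^\top)\omega$. Given $S$, the variables $\zeta\sim\nu_S$, $\omega\sim\mathcal N(0,I)$, and $Y$ are independent.

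Given $V$, the second law satisfies Assumption 5.1 with $Z=A(V^\top X')$. Its regression function improves on the best constant predictor by $|y_0-y_1|^2/4$. Under $\mathbb P_0$, no predictor improves on a constant. An estimator whose risk is a sufficiently small fraction of $|y_0-y_1|^2$ therefore distinguishes the two laws through its error on held-out data.

**Theorem 5.2.** *Let $F$ be $d$-hard and $N=o((D/k)^{d/2})$. Then*

$$|\mathbb E_1f-\mathbb E_0f|\le o(1)\sqrt{\operatorname{Var}_0f},$$

*uniformly over $f\in L^2(\mathbb P_0)$ that are polynomials of degree at most $k$ in $(X_1,\dots,X_N)$, with arbitrary dependence on the outcomes.*

*Proof.* See Appendix A.7. □

Failure of polynomials of polylogarithmic degree is standard evidence of computational hardness, but is not a proof of it. In particular, lattice methods can exploit an exactly discrete $\zeta$ (Zadik et al., 2022). Theorem 5.2 does not rely on discreteness. Replacing $\zeta$ by $(1-N^{-2})^{1/2}\zeta+N^{-1}\omega'$, with $\omega'$ standard normal, only shrinks the Hermite coefficients in its proof. For Lipschitz links and nondegenerate Gaussian errors, the resulting sample is within $o(1)$ in total variation, as $N\to\infty$, of one that satisfies Assumption 5.1.

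**Theorem 5.3** (outcome thresholds). *Fix $G$ and $M$. For a generic continuous link, the following statements hold under Assumptions 5.1 and 5.2.*

1. *If $M\ge G+2$, Algorithm 1 with $d=2$ has $\mathcal R_{N,D}\to0$ when $N/(D\log2D)\to\infty$. If $M\ge2G+1$, then $d=1$ and $N/D\to\infty$ suffice.*
2. *If $M=G+1$, Algorithm 1 with $d=3$ has $\mathcal R_{N,D}\to0$ when $N/(D^{3/2}\log2D)\to\infty$. The link is $3$-hard, so degree-$k$ tests fail when $N=o((D/k)^{3/2})$.*
3. *If $M\le G$, the link is $d$-hard for every $d\ge2$. For the testing problem associated with $d$, degree-$k$ tests fail when $N=o((D/k)^{d/2})$.*

*The upper bounds also hold for almost every polynomial perturbation of any Lipschitz link, as in Proposition 4.1. Each individual lower bound also holds on a nonempty open set of smooth links.*

*Proof.* Intersect the sets in Propositions 4.1 and 4.2, and apply Theorems 5.1 and 5.2. Every nonempty open set of continuous links contains a polynomial. □

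### 5.4 The Minimax Rate

**Theorem 5.4.** *Let Assumptions 5.1 and 5.2 hold, and let $F$ be a $C^\alpha$ embedding with $\alpha>1$. There is a constant $C$, depending on $F$, $Q$, and $\alpha$, such that Algorithm 2 satisfies*

$$\mathcal R_{N,D}\le C\Big(N^{-2\alpha/(2\alpha+G)}+\frac DN\Big)\qquad\text{for all }N\text{ and }D.$$

*For a fixed additive error law, $C$ can be chosen uniformly over a $C^\alpha$ neighborhood of $F$. If the errors are nondegenerate Gaussian and $G<D\le N$, this is the minimax rate over that neighborhood.*

*Proof.* See Appendix A.8. □

### 5.5 Policy Effects

Let $P\in\{0,1\}$ be the policy, and let $\theta(X)=\mathbb E(Y(1)-Y(0)\mid X)$. Fit the two arms separately and set $\hat\theta=\hat\mu^{(1)}-\hat\mu^{(0)}$.

**Corollary 5.1.** *Suppose that $(Y(0),Y(1))$ is independent of $P$ given $X$, and that $c_0\le\mathbb P(P=1\mid X)\le1-c_0$ for a fixed $c_0>0$. If each potential outcome vector satisfies the hypotheses of Theorem 5.1, or of Theorem 5.4, then the corresponding upper bound holds for $\mathbb E|\hat\theta(X)-\theta(X)|^2$. The propensity score may be unknown and is otherwise unrestricted.*

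**Corollary 5.2** (joint and separate estimation). *Let $M\ge2G+1$, $\alpha\ge2$, and $d\ge2$. Let the errors be additive as in Section 5.1. There is a nonempty open set of $C^\alpha$ links for which the upper bound of Theorem 5.4 holds, while every individual outcome has a $d$-hard link.*

*Proof of both corollaries.* See Appendix A.9. □

## 6 Conclusion

In the latent-group model with a generic link, additional outcomes substitute for assumptions on the covariate distribution. With one more outcome than components, about $D^{3/2}$ observations suffice for polynomial-time consistency. With two more, the requirement is nearly linear in $D$. For smooth embeddings, linear regressions attain the minimax rate.

These guarantees concern algorithms that re-estimate the components as they proceed. They do not cover a single preliminary partial least squares fit. Sharp rates in $N$ for $G<M\le2G$, and confidence regions for the resulting policy effects, remain open.

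## Appendix

### A.1 Proposition 4.1

*A counting principle.* Consider a family of $n$-tuples of distinct points of $K$, with $n\le2G+3$, contained in a smooth image of $\mathbb R^m$. Divide the $n$ positions into $c$ classes. If

$$m<(n-c)M, \tag{5}$$

then for almost every $\pi$ there is no tuple in the family on which $F_0+\pi$ is constant within each class.

By taking countable unions, it suffices to prove this for bounded parameters, bounded $\pi$, and tuples whose points are a fixed positive distance apart. For a tuple $z$, the equalities have the form $L_z\pi=f(z)$ in $\mathbb R^{(n-c)M}$. Both $L_z$ and $f(z)$ are Lipschitz in $z$. Polynomial interpolation shows that $L_z$ is onto. By compactness, its least singular value is bounded below on separated tuples.

Cover the family by $O(\delta^{-m})$ balls of radius $\delta$ centered in it. Any exceptional $\pi$ satisfies $|L_z\pi-f(z)|\le C\delta$ at some center. The exceptional set thus has outer measure $O(\delta^{(n-c)M-m})$, which tends to zero.

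*The case $M\ge2G+1$.* Taking $n=2$, $c=1$, and $m=2G$ gives injectivity. Hence $d(F)=1$. If $F_0$ has a Lipschitz derivative, apply the same covering argument to the $M$ equations $F'(z)u=0$, where $|u|=1$. They involve $2G-1<M$ parameters. Thus $F$ is almost surely an embedding.

*The case $M\ge G+2$.* Suppose that two laws on distinct fibers have the same mean and covariance. Their supports have the same affine hull, of some dimension $r\in\{1,\dots,G\}$. Choose $r+1$ affinely independent points from each support. The first set has $(r+1)G$ parameters. Each point in the second set has $r$ affine coordinates relative to the first. Hence

$$m=(r+1)(G+r)=2r(G+1)-(r-1)(G-r)\le2r(G+1).$$

With $n=2r+2$ and $c=2$, inequality (5) holds. Almost surely no such laws exist.

*The case $M=G+1$.* Suppose that the two laws agree up to order three. If either support contained a further point, there would be a tuple with $n=2r+3$ and

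$$m\le2rM+r<(2r+1)M.$$

This is excluded almost surely. Each support therefore consists of exactly $r+1$ affinely independent points.

Identify the affine hull with $\mathbb R^r$ and put $v(z)=(1,z^\top)^\top$. For either law $\nu$, let $U$ be the invertible matrix with columns $v(z_j)$, where the $z_j$ are its atoms. For every $u\in\mathbb R^r$,

$$\Big(\int(u^\top z)\,vv^\top d\nu\Big)\Big(\int vv^\top d\nu\Big)^{-1}=U\operatorname{diag}(u^\top z_j)\,U^{-1}.$$

The left side is the same for both laws. Choose $u$ to take distinct values on all $2r+2$ atoms. The two right sides then have disjoint spectra, a contradiction.

*Genericity.* Polynomials are dense among continuous links, so the preceding steps prove that the stated bounds hold on a dense set. For fixed $d$ and $j$, consider the links that admit laws with equal moments up to order $d$ on fibers whose values differ by at least $1/j$. This set is closed. Indeed, probability measures on $K$ are weakly compact, and the condition $\int|F-y|\,d\nu=0$ passes to limits. Hence $\{F:d(F)\le d\}$ is a countable intersection of open sets. □

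### A.2 Proposition 4.2

It suffices to find one link $F^*$ that has a uniform neighborhood of $d$-hard links. To see this, note that any continuous link is nearly constant on a small cube. After an arbitrarily small perturbation, it equals a constant plus a positive multiple of a rescaled copy of $F^*$ on that cube. Hardness is invariant under these affine changes and is inherited from a subcube.

*The case $M\le G$.* Let $v(\zeta)$ list the nonconstant monomials of degree less than $d$ on $\mathbb R^M$. Its standard Gaussian mean is interior to the convex hull of $v(\mathbb R^M)$. Otherwise a nonzero, nonnegative polynomial would have Gaussian mean zero.

The mean is therefore interior to the hull of finitely many points $v(\zeta_j)$. It remains in the hull when each $\zeta_j$ moves within a sufficiently small box. Set $A(\zeta)=(\frac12,\dots,\frac12)+(c\zeta,0)$, with $c>0$ small enough that all these boxes map into $(0,1)^G$.

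Take $F^*(z)=(\sin tz_1,\dots,\sin tz_M)$. For large $t$, each image box contains a smaller box across which every $\sin tz_m$ runs from $-1$ to $1$. Suppose that $\|F-F^*\|_\infty<1/2$. By the Poincaré–Miranda theorem, $F$ takes every value in $[-\frac12,\frac12]^M$ on every image box. Any two such values give the required laws $\nu_0$ and $\nu_1$.

*The case $M=G+1$.* Write $z=(t,w)$, and let $w_0$ be the center of $[0,1]^{G-1}$. Put $t_j=j/5$ for $j=1,\dots,4$. Choose a polynomial plane curve $\gamma$ with

$$\gamma(t_1)=\gamma(t_3)\ne\gamma(t_2)=\gamma(t_4),\quad \gamma'(t_1)=\gamma'(t_2)=(1,0),\quad \gamma'(t_3)=\gamma'(t_4)=(0,1).$$

Choose a polynomial $p$ equal to one at $t_1,t_2$ and zero at $t_3,t_4$. Set

$$F^*(t,w)=\big(\gamma(t),\,p(t)(w-w_0)\big).$$

The points $z_j=(s_j,w_0+u+s_jv)$ are collinear. Consider the $2G+2$ equations

$$F(z_1)=F(z_3),\qquad F(z_2)=F(z_4)$$

in the $2G+2$ unknowns $(s_1,\dots,s_4,u,v)$. For $F^*$, they have the solution $s_j=t_j$, $u=v=0$. The Jacobian there is block diagonal. The $s$ block is invertible by the choice of $\gamma'$. The other block is $(u,v)\mapsto(u+t_1v,u+t_2v)$, which is also invertible.

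By stability of the Brouwer degree, every $F$ uniformly close to $F^*$ has a nearby solution. It satisfies $s_1<s_2<s_3<s_4$ and $F(z_1)\ne F(z_2)$.

For $c\in(s_2,s_3)$, take the laws on $\{s_1,s_3\}$ and on $\{s_2,s_4\}$ with mean $c$. Their variances are $(c-s_1)(s_3-c)$ and $(c-s_2)(s_4-c)$. The difference changes sign on this interval, so the variances agree for some $c$. Standardizing the two laws proves $3$-hardness with $r=1$. □

### A.3 Lemma 5.1

Suppose that the claim fails. For each $j$ there is a law of $Z$ with $\mathbb E|F(Z)-\mathbb EF(Z)|^2\ge\eta$ under which all the stated covariances with $|a|\le j$ are at most $1/j$ in absolute value. Take a weak subsequential limit.

The functions $\mathbb E(Y^a\mid Z=z)$ are continuous. Under the limit law, therefore, all the covariances vanish, while $F(Z)$ is not almost surely constant.

The powers $l^d$ span the polynomials of degree at most $d$. By Assumption 5.2,

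$$\operatorname{Cov}\big(q(F(Z)),p(Z)\big)=0$$

for all polynomials $q$ and all polynomials $p$ of degree at most $d$. Polynomials are dense in $C(F(K))$, so $\mathbb E(p(Z)\mid F(Z))$ is almost surely constant.

Thus, for almost every $y$, the conditional law of $Z$ given $F(Z)=y$ is carried by $F^{-1}(y)$ and has the same moments up to order $d$. There are at least two such values of $y$. This contradicts $d(F)\le d$. □

### A.4 Lemma 5.2

I use two standard inequalities. For fixed $p\times q$ matrices $A_i$,

$$\mathbb E\Big\|\sum\xi_iA_i\Big\|\le\sqrt{2\log(p+q)}\ \max\Big\{\Big\|\sum A_iA_i^\top\Big\|,\Big\|\sum A_i^\top A_i\Big\|\Big\}^{1/2} \tag{6}$$

(Tropp, 2015, Theorem 4.1.1). For vectors $v_{ij}$ in a finite-dimensional space, a convex function $\Phi$, and an independent copy $\xi'$ of $\xi$,

$$\mathbb E\,\Phi\Big(\sum_{i\ne j}\xi_i\xi_jv_{ij}\Big)\le\mathbb E\,\Phi\Big(4\sum_{i,j}\xi_i\xi_j'v_{ij}\Big) \tag{7}$$

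(Foucart and Rauhut, 2013, Theorem 8.11).

A linear change of coordinates in the span leaves $\mathcal H_d$ unchanged. Assume therefore that $\sum_{i\le2n}x_ix_i^\top=I$. Then $\sum_i|x_i|^2\le D$. Summing the constraints in (2) gives

$$\tilde{\mathbb E}|b|^2\le2n,\qquad \tilde{\mathbb E}|b|^4\le4n^2.$$

Fix $L\ge1$, and put $\ell=LD/n$ and $\Lambda=\log(2D^2)$. At most $n/L$ points have $|x_i|^2>\ell$. They contribute at most $n/L$ to $\sum\xi_ih_i$. From now on, unmarked sums run over the remaining indices $i\le n$.

For $d=1$, the expected supremum of $\sum\xi_ih_i$ is at most $\sqrt{2n}\,\mathbb E|\sum\xi_ix_i|\le\sqrt{2nD}$.

For $d=2$, it is at most $2n\,\mathbb E\|\sum\xi_ix_ix_i^\top\|\le2n\sqrt{2\ell\Lambda}$, by (6).

For $d=3$, put $t(b)=\sum\xi_i(b^\top x_i)^2x_i$. Cauchy–Schwarz for $\tilde{\mathbb E}$ gives

$$\Big(\sum\xi_ih_i\Big)^2=\big(\tilde{\mathbb E}\,b^\top t(b)\big)^2\le2n\,\tilde{\mathbb E}|t(b)|^2. \tag{8}$$

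The diagonal terms of $\tilde{\mathbb E}|t(b)|^2$ sum to at most $D$. Apply (7) to the other terms, with $\Phi$ the supremum over $\tilde{\mathbb E}$. This gives

$$\mathbb E\sup\tilde{\mathbb E}|t(b)|^2\le D+4\,\mathbb E\sup\tilde{\mathbb E}\Big[u^\top\Big(\sum\xi_iA_i\Big)u\Big], \tag{9}$$

where

$$u=b\otimes b,\qquad A_i=x_ix_i^\top\otimes C_i,\qquad C_i=\sum_j\xi_j'(x_i^\top x_j)\,x_jx_j^\top .$$

Let $\Gamma=\sum_j\xi_j'(x_j\otimes x_j)x_j^\top$. Expanding the squares and using $\sum_{i\le2n}x_ix_i^\top=I$ shows that

$$\sum_{i\le2n}C_i^2=\sum_{j,k}\xi'_j\xi'_k(x_j^\top x_k)^2x_jx_k^\top=\Gamma^\top\Gamma .$$

For $\Gamma$, both norms inside the maximum in (6) are at most $\ell^2$. Hence $\mathbb E\|\Gamma\|\le\ell\sqrt{2\Lambda}$.

Condition on $\xi'$. If $\Gamma=0$, all $A_i$ vanish. Otherwise set $\tau=\ell\|\Gamma\|^2/(2n)$ and $W=\sum A_i^2+\tau I$. Since $u^\top A_i^2u=|x_i|^2(b^\top x_i)^2|C_ib|^2$, the constraints (2) give

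$$\tilde{\mathbb E}[u^\top Wu]\le\ell\sum\tilde{\mathbb E}|C_ib|^2+4n^2\tau\le8n^2\tau .$$

Moreover, $W^{-1}\preceq I/\tau$ implies $\sum(W^{-1/2}A_iW^{-1/2})^2\preceq I/\tau$.

A positive semidefinite form in $u$ is a sum of squares of quadratics, so $\tilde{\mathbb E}$ respects matrix inequalities between such forms. By (6),

$$\mathbb E_\xi\sup\tilde{\mathbb E}\Big[u^\top\Big(\sum\xi_iA_i\Big)u\Big]\le8n^2\tau\ \mathbb E_\xi\Big\|\sum\xi_iW^{-1/2}A_iW^{-1/2}\Big\|\le8n^{3/2}\sqrt{\ell\Lambda}\,\|\Gamma\|.$$

Averaging over $\xi'$ bounds (9) by $C(LD)^{3/2}\Lambda$. Substitute this into (8).

In all three cases, the quantity in the lemma is at most $1/L+CL^{3/4}\kappa^{1/2}$. Take $L=\kappa^{-1/4}$. □

### A.5 Lemma 5.3

Write $R_i^\circ=R_i-\mathbb ER$, and define

$$L_1(h)=\frac1n\sum_{i\le n}R_i^\circ h_i,\qquad L_2(h)=\frac1n\sum_{i>n}R_i^\circ h_i.$$

Let $h^*$ be the solver's output on the original $2n$ points. The objective (3) differs from $L_1$ by at most $|\bar R-\mathbb ER|$. The vector $((b^\top X_i)^d)_i$ is feasible. Therefore

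$$\mathbb EL_1(h^*)\ge\operatorname{Cov}(R,(b^\top X)^d)-2\sigma/\sqrt n-1/n .$$

The solver does not use $R_i$ for $i>n$. Replacing observation $J$ by a new one leaves the joint law unchanged. Hence $\mathbb E\operatorname{Cov}(R,\hat h(X))=\mathbb EL_2(h^*)$.

Exchanging observations $i$ and $n+i$ only permutes the coordinates of $\mathcal H_d$. Independent random exchanges give

$$\mathbb E\sup_h\,(L_1-L_2)(h)\le2\,\mathbb E\sup_h\frac1n\sum_{i\le n}\xi_iR_i^\circ h_i .$$

For any $t>0$, the terms with $|R_i^\circ|>t$ contribute at most $\sigma^2/t$ to the last expectation. By the contraction principle and Lemma 5.2, the other terms contribute at most $Ct\kappa^{1/4}$. Take $t=\sigma\kappa^{-1/8}$, and note that $n^{-1/2}\le\kappa^{1/8}$. □

### A.6 Theorem 5.1

Fix $\eta>0$, and take $\gamma$ and $\mathcal A$ from Lemma 5.1. Let $\sigma^2$ bound $\mathbb E((Y^a)^2\mid X)$ for $a\in\mathcal A$. Let $p_0>0$ be the least probability of drawing a given sign and a given $a\in\mathcal A$. No constant below depends on $D$, $B$, or the covariate law.

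Let $\Pi_t$ be the partition after level $t$. For a node $c$, write $p(c)$ for its population probability and

$$v(c)=\mathbb E\big(|F(Z)-\mathbb E(F(Z)\mid c)|^2\bigm| c\big).$$

Call $c$ *active* if $v(c)\ge\eta$ and $p(c)\ge4^{-T}$. Let $a_t$ be the expected total probability of the active nodes in $\Pi_t$.

Nodes with $p(c)<4^{-T}$ have total probability at most $2^{-T}$. Refinement cannot increase the average within-node variance. Thus, for every $t\le T$,

$$\mathbb E\sum_{c\in\Pi_T}p(c)v(c)\le\eta+\|F\|_\infty^2\,(2^{-T}+a_t). \tag{10}$$

Condition on the first $t<T$ levels and consider an active node $c$. Since $c$ is a set of covariate values, Assumption 5.1 continues to hold within it. Since $X$ contains a constant, every affine function of $Z$ has the form $b^\top X$. By Lemma 5.1, with probability at least $p_0$ the drawn response is $R=\pm Y^a$ with $a\in\mathcal A$ and

$$\operatorname{Cov}(R,(b^\top X)^d\mid c)\ge\gamma$$

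for some $b$ with $|b^\top X|\le1$ almost surely. Condition on such a draw.

Let $m=\lfloor N/(T+1)\rfloor$. The number of observations of the next batch in $c$ is binomial with mean at least $m4^{-T}$. Because $4^T\le\sqrt\lambda$, we have $m4^{-T}/n_d(D)\to\infty$. Given their number, these observations are independent draws from the node.

Lemma 5.3 applies when the count is at least half its mean. The complementary event has vanishing probability, and on it the covariance is at least $-\sigma$. For all large $\lambda$, therefore,

$$\mathbb E\operatorname{Cov}(R,\hat h(X)\mid c)\ge\gamma/2 .$$

Let $I$ indicate that $\hat h(X)$ exceeds the uniform threshold. Its average over the threshold is $(1+\hat h(X))/2$. Hence $\mathbb E\operatorname{Cov}(R,I\mid c)\ge\gamma/4$.

Consider the potential

$$\Psi_t=\sum_{c\in\Pi_t}p(c)\sum_{a\in\mathcal A}\big(\mathbb E(Y^a\mid c)\big)^2\le|\mathcal A|\sigma^2 .$$

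No split decreases any term of the sum over $a$. The split above increases the term belonging to $R$ by

$$p(c)\frac{\operatorname{Cov}(R,I\mid c)^2}{\operatorname{Var}(I\mid c)}\ge4p(c)\operatorname{Cov}(R,I\mid c)^2,$$

where $0/0=0$. Jensen's inequality gives $\mathbb E(\Psi_{t+1}-\Psi_t)\ge p_0\gamma^2a_t/4$. Summing over levels,

$$\min_{t<T}a_t\le\frac{4|\mathcal A|\sigma^2}{p_0\gamma^2T}\to0 .$$

Thus the left side of (10) is at most $\eta+o(1)$.

Finally, suppose that a leaf contains $k$ observations from the last batch. Its estimate has mean squared error at most $C/(k+1)$, including when $k=0$. Since $\mathbb E(k+1)^{-1}\le1/(mp(c))$, leaf estimation adds at most $C2^T/m\to0$ to the risk. The number $\eta$ was arbitrary. □

### A.7 Theorem 5.2

The labels and outcomes have the same joint law under $\mathbb P_0$ and $\mathbb P_1$. Condition on them.

Let $H_t$ be the normalized Hermite tensor of order $t$, and put $a_{s,t}=\int H_t\,d\nu_s$. Moment matching gives $a_{s,t}=0$ for $1\le t<d$. Bounded support gives $|a_{s,t}|^2\le C^t$. The Hermite generating function gives

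$$\mathbb E_1\big(H_t(X')\mid V,S=s\big)=V^{\otimes t}a_{s,t}.$$

Consider the nonconstant orthonormal Hermite polynomials of degree at most $k$ in $(X_1',\dots,X_N')$. Let $\chi$ be the sum of the squares of their conditional means under $\mathbb P_1$. With $V'$ an independent copy of $V$,

$$\chi=\sum_{1\le t_1+\dots+t_N\le k}\mathbb E\prod_{i=1}^N\big\langle V^{\otimes t_i}a_{S_i,t_i},\,V'^{\otimes t_i}a_{S_i,t_i}\big\rangle .$$

A term vanishes unless every nonzero $t_i$ is at least $d$. At most $2^tN^{t/d}$ such terms have total degree $t$. Each is at most $C^t\,\mathbb E\|V^\top V'\|^t$ in absolute value.

Each of the $r^2$ entries of $V^\top V'$ is distributed as a coordinate of a uniform unit vector. Its $L^t$ norm is at most $C\sqrt{t/D}$. Hence, uniformly in the labels,

$$\chi\le\sum_{t\ge d}\big(CN^{1/d}\sqrt{k/D}\big)^t=o(1).$$

By Cauchy–Schwarz, the two conditional means of $f$ differ by at most $\sqrt\chi$ times its conditional standard deviation under $\mathbb P_0$. Average over the labels and outcomes. □

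### A.8 Theorem 5.4

*Step 1: the regression bound.* Let $w=w(X)\in\mathbb R^p$ be arbitrary features. Suppose that $\mathbb E(R^2\mid X)\le\sigma^2$, and write $f(X)=\mathbb E(R\mid X)$. Then rule (4) satisfies

$$\mathbb E(\hat f-f)^2\le\inf_\beta\mathbb E(\beta^\top w-f)^2+\frac{2\sigma^2p}{n+1}. \tag{11}$$

This is the Forster–Warmuth bound, and I include its short proof. Fit least squares to $n+1$ observations, with leverages $h_j$ and residuals $e_j$. Rule (4), trained without observation $j$, has error

$$\{1-(1-h_j)^2\}R_j+(1-h_j)e_j$$

at that observation. By Cauchy–Schwarz, the squared error is at most $2h_jR_j^2+e_j^2$. Now use $\sum h_j\le p$, the inequality $\sum e_j^2\le\sum(R_j-\beta^\top w_j)^2$, and exchangeability. Subtracting $\mathbb E(R-f)^2$ gives (11).

*Step 2: one polynomial nearly inverts the link.* An extension of $F$ remains an embedding on a slightly larger cube $K'$. The inverse function theorem gives a $C^1$ left inverse near each point of $F(K')$. A partition of unity joins these into a $C^1$ map $\psi:\mathbb R^M\to\mathbb R^G$ with $\psi\circ F=\mathrm{id}$ on $K'$.

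Approximate $\psi$ in $C^1$ by a polynomial map $q$ on a box containing $F(K')$. Assumption 5.2 supplies a polynomial map $\varphi$ with $\mathbb E(\varphi(Y)\mid X)=q(F(Z))$. A small change in the coefficients of $\varphi$ produces a small change in those of $q$. We may therefore take $\varphi=\varphi_j$ for some $j$ that depends only on $F$ and $Q$.

Multiply $q\circ F-\mathrm{id}$ by a fixed smooth cutoff that equals one on $K$ and is supported in $K'$. Call the result $e$. With a close enough approximation, $\|e\|_\infty\le1$ and $\operatorname{Lip}(e)\le1/4$. Then $H=\mathrm{id}+e$ is a $C^\alpha$ diffeomorphism of $\mathbb R^G$. Its inverse is $\mathrm{id}+s$, where $s$ is $C^\alpha$ and $\operatorname{Lip}(s)\le1/3$.

The function $g(X)=\mathbb E(\varphi_j(Y)\mid X)=H(Z)$ takes values in $[-1,2]^G$ and satisfies

$$g(X)=B^\top X-s(g(X)). \tag{12}$$

*Step 3: contraction.* Put $\delta_n=n^{-2\alpha/(2\alpha+G)}+D/n$. The basis $S_n$ has $O(n^{G/(2\alpha+G)})$ elements. By Taylor's theorem, its span contains an approximation $s_n$ of $s$ with uniform error $O(n^{-\alpha/(2\alpha+G)})$.

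Consider stage $t$ for the index $j$ above, and put $n=2^t$. The function $B^\top X-s_n(\hat g_{t-1}(X))$ is linear in the regressors. By (12), its squared distance from $g(X)$ is at most

$$\tfrac29|\hat g_{t-1}(X)-g(X)|^2+Cn^{-2\alpha/(2\alpha+G)}.$$

Apply (11) coordinatewise, conditionally on the earlier batches. Projection onto the cube cannot increase the error. Thus $E_t=\mathbb E|\hat g_t(X)-g(X)|^2$ satisfies

$$E_t\le\tfrac14E_{t-1}+C\delta_{2^t}.$$

Since $E_0$ is bounded and $\delta_{2^{t-1}}\le2\delta_{2^t}$, induction gives $E_t\le C'\delta_{2^t}$. As $2^T$ is of order $N$, we obtain $E_T\le C\delta_N$.

*Step 4: the regression function.* We have $\mu(X)=(F\circ H^{-1})(g(X))$. The map $F\circ H^{-1}$ is $C^\alpha$ and Lipschitz on $[-1,2]^G$. By (11), $\hat\mu_j$ has risk at most $C(E_T+\delta_N)\le C\delta_N$.

Once $\lceil\log N\rceil\ge j$, the last regression adds at most $C(\log N)/N\le C\delta_N$. For every $N$, (11) with $\beta=0$ bounds the final risk by a constant independent of $D$. Enlarging $C$ therefore covers the finitely many smaller values of $N$.

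For a fixed additive error law, the same $\varphi_j$ works for all links in a small $C^\alpha$ neighborhood of $F$. All the norms used above are uniformly bounded there.

*Step 5: the lower bound.* Take $Z$ uniform on $K$ and $X=(1,Z,0,\dots,0)$, with $B$ known. The problem is then $G$-dimensional Gaussian regression over a Hölder ball. Its minimax squared risk is of order $N^{-2\alpha/(2\alpha+G)}$ (Stone, 1982).

Next, fix $F$ and let $X'$ be uniform on the $D-1$ standard basis vectors. Through $B$, assign to each basis vector either of two points of $K$ at distance $c\sqrt{D/N}$. An embedding of $K$ is bi-Lipschitz. Changing one assignment therefore changes $\mu$ by order $c^2/N$ in squared $L^2$ distance. It changes the sample law by $O(c^2)$ in Kullback–Leibler divergence. For small $c$, Assouad's lemma gives a lower bound of order $D/N$. □

### A.9 Corollaries 5.1 and 5.2

Condition on the policy indicators. The observations in arm $p$ are independent with covariate law $X\mid P=p$. By unconfoundedness, they satisfy the outcome model of that arm. Theorems 5.1 and 5.4 are uniform over covariate laws, so they apply to the arm.

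The density of $X\mid P=p$ with respect to the population law is at least $c_0$. Population risk is therefore at most $1/c_0$ times the risk within the arm. An arm has fewer than $c_0N/2$ observations with probability at most $e^{-c_0N/8}$. Both algorithms have risk bounded uniformly in the sample size and in $D$. This proves Corollary 5.1.

For Corollary 5.2, apply Proposition 4.2 with one outcome. The links whose coordinates all lie in the interior of the $d$-hard set form a nonempty open subset of $C^\alpha$. Embeddings form an open set, which is dense by Proposition 4.1. The intersection is nonempty and open. □
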